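# STRONGLY SSD CONSISTENT SPECTRAL CRITERIA NEED LINEAR PROGRAMS OF QUADRATIC SIZE IN THE WORST CASE

Claude

*Autonomous unpublished manuscript*

**Abstract** Several SSD consistent safety measures can be computed on $n$ scenarios by linear programs with $O(n)$ inequalities. Gini's mean difference is strongly consistent, but its usual model has $n(n-1)$ inequalities. For equally likely scenarios this can be reduced to $O(n\log n)$. We show that no such reduction exists for general probabilities. For every strongly SSD consistent spectral risk measure, possibly combined with the mean absolute semideviation, there are rational scenario probabilities for which every exact linear programming model has at least $(n-1)(n-3)/16$ inequalities. For any positive combination of conditional semideviations at $r\le n$ distinct levels, the worst-case size is $\Theta(nr)$. The probabilities we construct are very unequal. For Gini's mean difference, probabilities with $O(n\log n)$ digits already force $\Omega(n^2/\log n)$ inequalities.

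**keywords:** stochastic dominance, mean-risk, Gini's mean difference, extended formulations.

## 1. Introduction

A mean-risk criterion should agree with second degree stochastic dominance (SSD), and it should be easy to optimize. Ogryczak and Opolska-Rutkowska [9] gave sufficient conditions for such agreement on lotteries with rational probabilities, a class on which many risk measures are computable by linear programming (LP). They distinguished consistency from strong consistency. Only the latter guarantees that every optimal solution is SSD efficient. In their list of measures for general distributions, the only one marked as strongly consistent is Gini's mean difference, and its LP model grows quadratically with the number of scenarios. It is natural to ask whether a better model, or a better measure, provides the same guarantee at a lower cost.

In this paper we answer the question for spectral measures and their combinations with the mean absolute semideviation. We show that every strongly consistent measure of this class needs an exact LP model of quadratic size for some rational probabilities. Hence, within this class and in the worst case over the probabilities, Gini's mean difference with its usual model is optimal up to a constant factor. The same argument determines the order of the worst-case extension complexity of the completion time polytope of scheduling theory.

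## 2. Safety measures and their LP models

Let $X$ be a lottery with outcomes $x=(x_1,\dots,x_n)$ and positive rational probabilities $p=(p_1,\dots,p_n)$. We write $\mu(X)$ for its mean and $F_1(X,\eta)=\mathbf P[X\le\eta]$ for its distribution function. Following [9], a risk measure $\varrho$ is SSD safety consistent if, for some $\alpha>0$,

$$X\succeq_{SSD}Y\quad\Rightarrow\quad \mu(X)-\alpha\varrho(X)\ge\mu(Y)-\alpha\varrho(Y).$$

The consistency is *strong* if the inequality is strict whenever $X\succ_{SSD}Y$. As in [9, Th. 5], we consider these properties on all lotteries with rational probabilities.

Let $g:[0,1]\to\mathbf R$ be concave with $g(0)=g(1)=0$. Jumps at the endpoints are allowed. The corresponding *spectral* measure [1], in dispersion form, is

$$\varrho_g(X)=\int_{-\infty}^{\infty}g(F_1(X,\eta))\,d\eta .$$

The choice $g(s)=\min\{s/\beta,1\}-s$, with $0<\beta<1$, gives the conditional $\beta$-semideviation $\Delta_\beta$, whose safety measure is the conditional value-at-risk. The choice $g(s)=s(1-s)$ gives Gini's mean difference

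$$\Gamma(X)=\sum_{i<l}p_ip_l|x_i-x_l|,$$

which is strongly consistent [10]. We study the measures

$$\varrho=\varrho_g+\lambda\bar\delta,\qquad\lambda\ge0,\tag{1}$$

where $\bar\delta(X)=\mathbf E[\max\{\mu(X)-X,0\}]$ is the mean absolute semideviation. This class contains all the measures of [9, Table 1] except the standard semideviation, together with their nonnegative combinations. We call $\beta\in(0,1)$ a *bend* of $g$ if $g$ is not affine on any neighborhood of $\beta$.

For fixed $p$, a risk measure is a function of $x\in\mathbf R^n$. Given an ordering $\sigma$ of the scenarios, let $C_i^\sigma$ be the total probability of scenario $i$ and its predecessors. Put

$$w_i^\sigma=g(C_i^\sigma)-g(C_i^\sigma-p_i),\qquad \ell_\sigma(x)=-\sum_i w_i^\sigma x_i .$$

We will use the greedy formula [4]

$$\varrho_g(x)=\max_\sigma\ell_\sigma(x).\tag{2}$$

Indeed, summation by parts gives $\varrho_g(x)=\ell_\sigma(x)$ when $\sigma$ sorts the outcomes increasingly. Suppose that $i$ directly precedes $l$, that $x_i\ge x_l$, and that the earlier scenarios have total probability $c$. Swapping $i$ and $l$ changes $\ell_\sigma(x)$ by

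$$(x_i-x_l)\,[g(c+p_i)+g(c+p_l)-g(c)-g(c+p_i+p_l)],$$

which is nonnegative by concavity.

An *LP model* of a function $f:\mathbf R^n\to\mathbf R$ is a representation

$$f(x)=\min_y\{\varphi(x,y):(x,y)\in Q\}\quad\text{for all }x\in\mathbf R^n,$$

where $\varphi$ is affine and $Q$ is defined by linear equations and inequalities. Its *size* is the number of inequalities, including sign constraints. Variables and equations are not counted, and the coefficients may depend on $p$ in any way. Let $t(\varrho,p)$ be the least size of an LP model of $\varrho$, taken to be infinite if there is none. Define

$$T_n(\varrho)=\sup_p t(\varrho,p),$$

where $p$ ranges over positive rational probability vectors of length $n$. Since the mean is linear, the same sizes are needed to express $\mu-\alpha\varrho$ as an LP maximum. Known models are listed in Table 1.

*Table 1.* Sizes of known LP models

| Risk measure | Probabilities | Size |
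|---|---|---|
| Mean absolute semideviation | arbitrary | $2n$ |
| Conditional $\beta$-semideviation | arbitrary | $2n$ [13] |
| Combination of $r$ conditional semideviations | arbitrary | $2nr$ [8, 11] |
| Gini's mean difference | arbitrary | $n(n-1)$ [16] |
| Any spectral measure | equal | $O(n\log n)$ [7] |

The last row follows from Goemans' sorting network formulation of the permutahedron. His counting argument [7] also gives $t(\Gamma,p)=\Omega(n\log n)$ for every $p$. To our knowledge, this is the best previous lower bound for $T_n(\Gamma)$. The function $\Gamma$ is the support function of a weighted graphic zonotope whose combinatorial type does not depend on $p$. Therefore, as Brugger [3] points out, no argument based only on that type can improve the order $n\log n$. He also shows limitations of the hyperplane separation method for these polytopes.

Polytopes of one combinatorial type may nevertheless need formulations of different sizes, as is known for polygons [6]. Our proof exploits the orders of magnitude of the probabilities. The idea of bounding LP size through orders of magnitude of slacks appears in Shitov's tropical bounds [14], and inequality (6) below is a quantitative form of the classical fooling set argument (see [5]). Our contribution is the family of slacks and the counting in Lemma 2.

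## 3. LP size bounds

The nonnegative rank $\operatorname{rk}_+M$ of a nonnegative matrix $M$ is the least number of nonnegative rank one matrices with sum $M$. We need the following form of Yannakakis' theorem [15].

**THEOREM 1** *Let $f$ have an LP model of size $t$, and let $f(0)=0$. Let $x$ range over finitely many points, and let $\ell$ range over finitely many linear functions with $\ell\le f$ on $\mathbf R^n$. Then the matrix with entries $f(x)-\ell(x)$ has nonnegative rank at most $t$.*

**Proof.** The affine function $\varphi(x,y)-\ell(x)$ has minimum zero on $Q$. By LP duality it coincides on $Q$ with a nonnegative combination of the $t$ constraint slacks, with coefficients depending only on $\ell$. For each $x$ fix an optimal $y$ and evaluate this identity at $(x,y)$. □

Write $[k]=\{1,\dots,k\}$ and $S-j=S\setminus\{j\}$, and let $\triangle$ denote symmetric difference. Given numbers $q_1>\dots>q_{k+1}>0$ and sets $R,S\subseteq[k]$, put

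$$d(R,S)=q_{\min(R\triangle S)},\qquad\text{where }\min\emptyset=k+1 .$$

**LEMMA 2** *Let $m,k\ge1$ be integers, let $L\ge1$ and $\theta>(Lmk)^2$, and assume $q_j\ge\theta q_{j+1}$ for $j\in[k]$. Let $M$ be a nonnegative matrix with rows $(b,R)$ and columns $(a,S,j)$, where $a,b\in[m]$, $R,S\subseteq[k]$ and $j\in S$. Suppose that*

$$M[(a,S),(a,S,j)]\ge q_j,\tag{3}$$

$$M[(b,R),(a,S,j)]\le\begin{cases}L\,d(R,S-j),& b\le a,\\ L\,d(R,S),& b>a.\end{cases}\tag{4}$$

*Then*

$$\operatorname{rk}_+M\ge \frac{mk}{2\log_2(1+mk)}.$$

*If, in addition,*

$$q_{j-1}q_k\ge\theta q_j^2\qquad\text{for }2\le j\le k,\tag{5}$$

*then $\operatorname{rk}_+M\ge mk/4$.*

**Proof.** Write $M$ as a sum of $N$ nonnegative rank one terms. We may assume $N\le mk$. By (3), each column $e=(a,S,j)$ can be assigned to a term $uv^{\mathsf T}$ with $u(a,S)v(e)\ge q_j/N$. This divides the $mk2^{k-1}$ columns into $N$ classes. We fix one class and bound its size.

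For columns $e=(a,S,j)$ and $e'=(a',S',j')$, let $L\,D(e,e')$ denote the upper bound that (4) gives for row $(a,S)$ and column $e'$. If both columns belong to our class, then

$$\frac{q_jq_{j'}}{N^2}\le u(a,S)v(e')\cdot u(a',S')v(e)\le L^2D(e,e')D(e',e).$$

Hence any two members of the class satisfy

$$q_jq_{j'}<\theta\,D(e,e')\,D(e',e).\tag{6}$$

*First step: within the class, $S$ determines $a$.* Suppose that $S=S'$ and $a<a'$. Then $D(e',e)=d(S,S)=q_{k+1}\le q_j/\theta$, while $D(e,e')=d(S,S-j')=q_{j'}$. This contradicts (6).

Let $J(S)$ be the set of indices $j$ that occur with $S$ in the class. When it is nonempty, let $a(S)$ be the corresponding value of $a$.

*Second step: the logarithmic bound.* Group the sets $S$ with $J(S)\ne\emptyset$ according to the three data

$$a=a(S),\qquad i=\min J(S),\qquad S\cap[i-1].$$

Let $S\ne S'$ lie in one group, and let $j=\min(S\triangle S')$. We claim that $j\notin J(S)\cup J(S')$.

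Suppose, by symmetry, that $j\in J(S)$. Then $e=(a,S,j)$ and $e'=(a,S',i)$ belong to the class. The sets $S'$ and $S-j$ agree on $[j]$, so $D(e',e)\le q_{j+1}\le q_j/\theta$. Also $D(e,e')=d(S,S'-i)=q_i$. This contradicts (6) and proves the claim.

It follows that the sets $S\triangle E$, with $S$ in the group and $E\subseteq J(S)$, are all different. They have a common intersection with $[i-1]$, so the sum of $2^{|J(S)|}$ over the group is at most $2^{k-i+1}$. For each pair $(a,i)$ there are at most $2^{i-1}$ groups. Including the sets with empty $J(S)$, we get

$$\sum_{S\subseteq[k]}2^{|J(S)|}\le(1+mk)2^k .$$

By Jensen's inequality, the class has $\sum_S|J(S)|\le2^k\log_2(1+mk)$ members. This proves the first assertion.

*Third step: the bound under (5).* Call a member $(a,S,j)$ *leading* if $j=\min J(S)$. There are at most $2^k$ leading members. We show that the map $(a,S,j)\mapsto S-j$ is injective on the remaining ones.

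Suppose that $e=(a,S,j)$ and $e'=(a',S',j')$ are distinct nonleading members with $S-j=S'-j'$. The first step excludes $j=j'$, so we may assume $j<j'$. There are leading members

$$e_0=(a,S,i),\qquad e_0'=(a',S',i'),\qquad\text{with } i<j,\ i'<j'.$$

We have $S\triangle S'=\{j,j'\}$ and $S\triangle(S'-i')\subseteq\{j,j',i'\}$. Therefore

$$D(e,e_0')=D(e_0,e_0')\le\max\{q_j,q_{i'}\}.\tag{7}$$

If $a'\le a$, then

$$D(e_0',e)=d(S',S-j)=q_{j'}\le\min\{q_j,q_{i'}\}/\theta .$$

Together with (7), this contradicts (6) for the pair $e,e_0'$.

If $a'>a$, then $D(e_0',e_0)=d(S',S)=q_j$. Applying (6) and (7) to the pair $e_0,e_0'$ gives

$$q_iq_{i'}<\theta q_j\max\{q_j,q_{i'}\}.$$

However, $q_iq_{i'}\ge\theta q_jq_{i'}$ since $i<j$, and $q_iq_{i'}\ge q_{j-1}q_k\ge\theta q_j^2$ by (5). This is again a contradiction.

Thus every class has at most $2^{k+1}$ members, and $N\ge mk/4$. □

We now find such a matrix among the slacks of a risk measure. We use $m+2$ "heavy" scenarios, whose cumulative probabilities separate $m$ bends, and $k$ "light" scenarios with probabilities $q_1,\dots,q_k$.

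**THEOREM 3** *Let $\varrho$ have the form (1), where $g$ has at least $m\ge1$ bends. Let $k\ge1$ and $n=m+k+2$. Then there is a positive rational probability vector $p$ of length $n$ such that $t(\varrho,p)\ge mk/4$.*

**Proof.** Take bends $\beta_1<\dots<\beta_m$. Choose rational numbers $s_0,\dots,s_m$ and $\varepsilon>0$ with

$$s_0>0,\qquad s_m+\varepsilon<1,\qquad s_{a-1}+\varepsilon<\beta_a<s_a\quad\text{for }a\in[m].$$

Let $\Lambda$ be a Lipschitz constant of $g$ on $[s_0,s_m+\varepsilon]$. With $g'$ denoting the right derivative, put

$$\gamma=\min_{a\in[m]}\,[g'(s_{a-1}+\varepsilon)-g'(s_a)].$$

Each interval $(s_{a-1}+\varepsilon,s_a)$ contains a bend, so $\gamma>0$. Let $L=\max\{1,(4\Lambda+2)/\gamma\}$, choose an integer $\theta>(Lmk)^2$, and set

$$q_j=\varepsilon\,\theta^{\,2^{k-j}-2^k}\quad(j\in[k]),\qquad q_{k+1}=q_k/\theta .\tag{8}$$

These numbers satisfy $q_j\ge\theta q_{j+1}$, condition (5), and $q_1+\dots+q_k\le\varepsilon$.

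The light scenarios are $1,\dots,k$. Write $q(R)=\sum_{j\in R}q_j$ for $R\subseteq[k]$. The heavy scenarios $h_0,\dots,h_{m+1}$ have probabilities

$$s_0,\quad s_1-s_0,\quad\dots,\quad s_m-s_{m-1},\quad 1-s_m-q([k]).$$

*Rows.* With $(b,R)$ we associate the event and the outcome vector

$$A(b,R)=\{h_0,\dots,h_{b-1}\}\cup R,\qquad x^{b,R}=-\mathbf 1_{A(b,R)}-s_0^{-1}\mathbf 1_{\{h_0\}} .$$

*Columns.* With $(a,S,j)$ we associate the ordering

$$\sigma:\quad h_0,\ \ S-j,\ \ h_1,\dots,h_a,\ \ j,\ \ h_{a+1},\dots,h_m,\ \ [k]\setminus S,\ \ h_{m+1},$$

where each of the two sets is listed in increasing order. We also associate with it the linear function

$$\ell(x)=\ell_\sigma(x)+\lambda s_0(\mu(x)-x_{h_0}).$$

By (2) and the definition of $\bar\delta$, we have $\ell\le\varrho$ on $\mathbf R^n$.

*Slacks.* Let $x=x^{b,R}$ and $A=A(b,R)$. The mean of $x$ is below $-1$, so only $h_0$ contributes to the semideviation, and $\bar\delta(x)=s_0(\mu(x)-x_{h_0})$. Moreover,

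$$\varrho_g(x)=g(\mathbf P[A])+\frac{g(s_0)}{s_0},\qquad \ell_\sigma(x)=\sum_{i\in A}w_i^\sigma+\frac{g(s_0)}{s_0}.$$

Hence the matrix of Theorem 1 has entries

$$M_0[(b,R),(a,S,j)]=g(\mathbf P[A])-\sum_{i\in A}w_i^\sigma .\tag{9}$$

If $A$ is an initial segment of $\sigma$, the sum telescopes and (9) vanishes.

Put $S^*=S-j$ if $b\le a$, and $S^*=S$ if $b>a$. In both cases $A(b,S^*)$ is an initial segment of $\sigma$. Adding a light scenario $l$ to $A$, or removing it, changes each of the two terms of (9) by at most $\Lambda q_l$, because all the arguments of $g$ involved lie in $[s_0,s_m+\varepsilon]$. Since $\theta\ge2$, it follows that

$$M_0[(b,R),(a,S,j)]\le2\Lambda\,q(R\triangle S^*)\le4\Lambda\,d(R,S^*).\tag{10}$$

Next, $A(a,S)$ consists of the initial segment $A(a,S-j)$ and the scenario $j$. With $c=q(S-j)$, concavity gives

$$\begin{aligned}M_0[(a,S),(a,S,j)]&=[g(s_{a-1}+c+q_j)-g(s_{a-1}+c)]-[g(s_a+c+q_j)-g(s_a+c)]\\&\ge q_j\,[g'(s_{a-1}+\varepsilon)-g'(s_a)]\ \ge\ \gamma q_j .\end{aligned}\tag{11}$$

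By (10) and (11), the matrix $M_0/\gamma$ satisfies (3) and (4). Lemma 2 and Theorem 1 complete the proof. □

For measures with finitely many bends, Theorem 3 shows that the usual models of [8, 11] have the optimal worst-case order.

**COROLLARY 4** *Let $\varrho$ have the form (1), where $g$ has exactly $r$ bends, $1\le r<\infty$. For $n\ge4$,*

$$\tfrac18(n-2)\min\{r,\lfloor n/2\rfloor-1\}\le T_n(\varrho)\le2n(r+2).$$

*In particular, $T_n(\varrho)=\Theta(nr)$ for $r\le n$, with absolute constants.*

**Proof.** For the lower bound take $m=\min\{r,\lfloor n/2\rfloor-1\}$ and $k=n-m-2\ge(n-2)/2$ in Theorem 3. For the upper bound, note that $g$ is piecewise linear on $(0,1)$. Hence $\varrho_g$ is a nonnegative combination of $r$ conditional semideviations and of the measures $\mu(x)-\min_ix_i$ and $\max_ix_i-\mu(x)$, which account for the jumps at the endpoints. These last two have models of size $n$. Each conditional semideviation, and $\bar\delta$, has a model of size $2n$. □

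Strong consistency forces infinitely many bends, which leads to our main result.

**THEOREM 5** *Let $\varrho$ be a strongly SSD safety consistent measure of the form (1). Then, for every $n\ge4$,*

$$T_n(\varrho)\ge\frac{(n-1)(n-3)}{16}.$$

*The order of this bound is attained by Gini's mean difference, for which $T_n(\Gamma)\le n(n-1)$.*

**Proof.** Suppose that $g$ is affine on an interval $[s,s+2\tau]\subset(0,1)$, with $s$ and $\tau>0$ rational. Take four scenarios with probabilities $s,\tau,\tau,1-s-2\tau$. Let $Y$ have outcomes $(-H,-1,1,1)$ and let $X$ have outcomes $(-H,0,0,1)$, where $H$ is so large that the common mean is below $-1$. Then $Y$ is a nontrivial mean preserving spread of $X$, so $X\succ_{SSD}Y$. On the other hand, $\bar\delta(X)=\bar\delta(Y)$ and

$$\varrho_g(Y)-\varrho_g(X)=2g(s+\tau)-g(s)-g(s+2\tau)=0 .$$

This contradicts strong consistency. Hence every point of $(0,1)$ is a bend. Apply Theorem 3 with $m=\lfloor(n-2)/2\rfloor$ and $k=\lceil(n-2)/2\rceil$, for which $mk\ge(n-1)(n-3)/4$. The upper bound for $\Gamma$ comes from modeling each absolute value with two inequalities. □

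Note that the probabilities (8) take many different values and have exponentially many digits. For Gini's mean difference we can say how much each feature matters. The number of different values determines the worst-case size up to a logarithmic factor. The long denominators can be avoided at the cost of a logarithmic factor, and the resulting bound tolerates a small relative error.

**THEOREM 6** *Let $n\ge4$.*

1. *If $p$ takes at most $K$ different values, then $t(\Gamma,p)=O(Kn\log n)$. For $3\le K\le n-1$, some rational $p$ of this kind has $t(\Gamma,p)\ge(K-2)(n-K)/4$.*
2. *For $1\le k\le n-3$ there is a probability vector $p$ with common denominator at most $n^{7k+2}$ and with the following property. If $\Gamma\le f\le(1+n^{-7k-9})\Gamma$ on $\mathbf R^n$, then every LP model of $f$ has size at least $k(n-k-2)/(4\log_2n)$.*

**Proof.** For $g(s)=s(1-s)$, the proof of Theorem 3 allows the choice

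$$s_a=\frac{a+1}{m+2},\qquad\varepsilon=\frac1{2m+4},\qquad\Lambda=1,\qquad\gamma=\frac1{m+2},\qquad L=6(m+2).$$

The scenarios $h_0,\dots,h_m$ are then equally likely, so $p$ takes at most $k+2$ values. Taking $k=K-2$ and $m=n-K$ gives the lower bound in part 1.

For part 2 put $m=n-k-2$ and $\theta=n^7$. Since $Lmk<3n^3/2$, we have $\theta>(Lmk)^2$. Replace (8) by $q_j=\varepsilon\theta^{-j}$ for $j\in[k+1]$. Estimates (10) and (11) remain valid, as they did not use (5). The probabilities have the common denominator $(2m+4)n^{7k}\le n^{7k+2}$, and $q_{k+1}\ge n^{-7k-9}$.

We have $f(0)=0$ and $\ell_\sigma\le f$ for every $\sigma$. Since $\Gamma(x^{b,R})\le2$, replacing $\Gamma$ by $f$ increases each entry of $M_0$ by an amount between $0$ and $2q_{k+1}\le2d(R,S^*)$. After division by $\gamma$, the new matrix still satisfies (3) and (4). Part 2 now follows from Theorem 1, the first assertion of Lemma 2, and $1+mk\le n^2$.

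It remains to prove the upper bound in part 1. We start from Goemans' construction [7]. Take a sorting network with $\nu$ inputs and $O(\nu\log\nu)$ comparators [2]. Replace each comparator, with inputs $\xi,\xi'$ and outputs $\zeta,\zeta'$, by the constraints

$$\zeta+\zeta'=\xi+\xi',\qquad\zeta\le\xi,\qquad\zeta\le\xi'.$$

Require also that the final output be nondecreasing. Write $x\lhd z$ if this system is feasible with input $x$ and output $z$. The relation holds when $z$ is the sorted version of $x$. Conversely, each pair $(\xi,\xi')$ is a convex combination of $(\zeta,\zeta')$ and $(\zeta',\zeta)$. Hence $x\lhd z$ implies that $x$ is a convex combination of permutations of $z$.

The function $G(x)=\sum_{i<l}|x_i-x_l|$ is convex and symmetric, so $G(x)=\min\{G(z):x\lhd z\}$. It is linear on sorted vectors, and therefore it has a model of size $O(\nu\log\nu)$.

Now split $x$ into blocks $x^1,\dots,x^K$ of lengths $n_1,\dots,n_K$, where the scenarios of block $c$ have the common probability $\pi_c$. Since $\Gamma$ is convex and symmetric within each block,

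$$\Gamma(x)=\min\{\Gamma(z):x^c\lhd z^c\text{ for all }c\}.$$

Writing $(z^c,z^{c'})$ for the concatenation of two blocks, we have

$$\Gamma(z)=\sum_c\pi_c^2G(z^c)+\sum_{c<c'}\pi_c\pi_{c'}\,[G(z^c,z^{c'})-G(z^c)-G(z^{c'})].$$

Each $G(z^c)$ is linear on the feasible set, because $z^c$ is sorted. Each $G(z^c,z^{c'})$ has a positive coefficient, so it may be replaced by its LP model. The total size is of order at most

$$n\log n+\sum_{c<c'}(n_c+n_{c'})\log n=Kn\log n.\qquad\square$$

Our bounds also apply to a polytope from scheduling. Read $p_i$ as the processing time of job $i$ on a single machine. Then $C^\sigma=(C_1^\sigma,\dots,C_n^\sigma)$ is the vector of completion times, and the convex hull of these vectors is the *completion time polytope* [3, 12]. Its *extension complexity* is the least number of inequalities describing a polyhedron of which it is an affine image. It is at least of order $n\log n$ [7]. It is at most $n(n-1)$, by the representation as an image of a cube that is usually attributed to Wolsey.

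**COROLLARY 7** *For every $n\ge4$ there are positive integer processing times for which the completion time polytope has extension complexity at least $(n-1)(n-3)/16$.*

**Proof.** Take $p$ from the proof of Theorem 5 for $\varrho=\Gamma$. Multiplying it by a common denominator only dilates the polytope. Formula (2) reads

$$\Gamma(x)=\max_\sigma\sum_ip_i(2C_i^\sigma-p_i-1)\,x_i .$$

Thus $\Gamma$ is the support function of an affine image of the completion time polytope. By LP duality, an extension of that polytope with $t$ inequalities yields an LP model of $\Gamma$ of size $t$. □

## 4. Concluding remarks

Among spectral measures and their combinations with the mean absolute semideviation, SSD consistency is available with LP models of linear size. Strong consistency requires quadratic size in the worst case over rational probabilities. Sorting networks avoid this cost for equally likely scenarios. For Gini's mean difference they also avoid it when the probabilities take few different values.

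The lower bounds concern exact models, or the very accurate ones of Theorem 6. They use strongly unequal probabilities chosen for the given measure, and they do not exclude small models of moderate accuracy. The proof also relies on the spectral form, which makes one linear minorant tight on a whole chain of events. We do not know whether some measure outside the class (1) satisfies the strong consistency conditions of [9, Th. 5] and has subquadratic LP models for all probabilities.
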